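# Unaveraged Iterates of Shifted Penalty Methods with Power Tails: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bregman proximal minimization of a dual function yields multiplier methods with shifted penalty functions $\phi$. For strictly convex $\phi$, Kiwiel established convergence of averaged primal iterates under a "forcing" condition. We determine what holds for the iterates themselves when $\phi$ is smooth and $\phi'(t)=(-t)^{\beta-1}$ near $-\infty$, with $\beta<1$. The setting is exact minimization with a fixed penalty parameter, on convex programs with a Slater point and a nonempty bounded solution set. For $\beta\le0$, which covers the forcing logarithmic and Carroll barriers, every iterate may violate a constraint by a fixed amount. For $0<\beta<1$, where forcing fails, the distance to the solution set always tends to zero in mean square. In this range the $k$th objective error is $o(k^{3\beta/2-1})$ and the $k$th constraint violation is $o(k^{\beta/2})$. Programs in three variables show that neither estimate can be improved. Hence the objective values tend to the optimal value on all programs of the class if and only if $\beta\le2/3$.

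**Key words.** Convex programming, multiplier methods, Bregman functions, shifted barriers, forcing condition, lower bounds.

## 1 Introduction

Our subject is the convex program

$$f_*=\inf\{f(x):g_i(x)\le0,\ i=1{:}m\},\tag{1.1}$$

with solution set $C_*$. Given a convex penalty function $\phi$, parameters $c_k>0$ and initial shifts $\gamma^0$, the *shifted penalty method* computes, for $k=1,2,\dots$,

$$x^k\in\operatorname{Arg\,min}_x\Big\{f(x)+\frac1{c_k}\sum_{i=1}^m\phi\big(\gamma_i^{k-1}+c_kg_i(x)\big)\Big\},\tag{1.2}$$

$$\gamma^k=\gamma^{k-1}+c_kg(x^k),\qquad \pi_i^k=\phi'(\gamma_i^k),\quad i=1{:}m.\tag{1.3}$$

The multipliers $\pi^k$ are Bregman proximal iterates for the dual problem, with kernel $\sum_i\phi^*(\pi_i)$ [Eck93, Kiw95].

If $\phi$ is constant near $-\infty$, as in the quadratic method, then under standard assumptions the limit points of $\{x^k\}$ solve (1.1) [Roc76, Ber82, Eck93, Kiw95]. For strictly convex $\phi$, the general theory deals instead with the averages

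$$\check x^k=\sum_{j=1}^kc_jx^j/s_k,\qquad s_k=\sum_{j=1}^kc_j.$$

This approach was used for the exponential penalty in [TsB93] and for nonlinear rescaling in [PoT97]. Kiwiel [Kiw95, §9] extended it to *forcing* penalties. These are the penalties for which, on a suitable half-line,

$$[\phi'(t_k')-\phi'(t_k'')](t_k'-t_k'')\to0\quad\Longrightarrow\quad\phi'(t_k'')(t_k'-t_k'')\to0.$$

In his argument forcing gives $\langle\pi^k,g(x^k)\rangle\to0$, and thereby also $f(x^k)\to f_*$. The exponential, logarithmic and Carroll functions are forcing. A function with $\phi'(t)=(-t)^{\beta-1}$ near $-\infty$ and $0<\beta<1$ is not [Kiw95, Lem. 9.10 and Ex. 9.11].

Later analyses supply rates and cover further methods, again for averages [YaH20, Lau26]. Results for unaveraged iterates are available if the method is changed so that each constraint has a penalty parameter tied to its multiplier [BTZ97, ATB99, SEH01]. We keep (1.2)–(1.3) unchanged and ask how far forcing can be relaxed, and whether averaging can be avoided.

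We answer both questions for smooth penalties with the tail $\phi'(t)=(-t)^{\beta-1}$, $\beta<1$ (Definition 2.1). In the table, $c_k$ is constant, and "yes" means that the property holds for every start and every program with a Slater point and a nonempty bounded solution set.

| Property | $\beta\le0$ | $0<\beta\le2/3$ | $2/3<\beta<1$ |
|---|---|---|---|
| $f(x^k)\to f_*$ | yes | yes | no |
| $\frac1l\sum_{k\le l}\operatorname{dist}(x^k,C_*)^2\to0$ | no | yes | yes |
| $\limsup_k\max_ig_i(x^k)\le0$ | no | no | no |

The upper left entry is essentially Kiwiel's. The second row shows that, within this family, the penalties excluded by forcing are exactly those for which almost all iterates must be nearly optimal. We know of no earlier guarantee of this kind for (1.2)–(1.3) on general convex programs with strictly convex $\phi$ and bounded $c_k$. The threshold $2/3$ comes from matching upper and lower bounds on the exceptional iterates.

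Section 2 introduces the penalties and collects basic estimates. Mean-square convergence is proved in §3, and individual iterates are bounded in §4. These two sections allow inexact minimization and parameters $c_k$ that vary between positive bounds. Section 5 shows that the bounds of §4 are sharp, §6 treats $\beta\le0$, and §7 assembles the table. One technical proof is deferred to the Appendix.

We use the terminology of [Roc70]. Thus $C_f$, $f^*$ and $\partial f$ are the effective domain, conjugate and subdifferential of $f$, and $\delta_Q$ is the indicator of $Q$. We write $t_+=\max\{t,0\}$. The letter $K$ denotes constants independent of the iteration index. A sequence $\{\alpha_k\}$ tends to zero *in mean square* if $\frac1l\sum_{k\le l}|\alpha_k|^2\to0$.

## 2 Penalty functions and basic estimates

**Definition 2.1.** As in [Kiw95, Def. 9.1], $\Phi_s$ is the class of closed proper strictly convex functions $\phi$ that are differentiable on $C_\phi=(-\infty,t_\phi)$, with $\phi'$ mapping $C_\phi$ onto $(0,\infty)$. For $\beta<1$, we write $\phi\in\Phi(\beta)$ if $\phi\in\Phi_s$, $\phi''$ is positive and locally Lipschitz on $C_\phi$, and there is $\rho\ge1$ such that $\phi'(t)=(-t)^{\beta-1}$ for $t\le-\rho$.

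**Examples 2.2.**

1. The logarithmic barrier $-1-\ln(-t)$ belongs to $\Phi(0)$.
2. For $\beta<0$, the Carroll-type barrier $-(-t)^\beta/\beta$ belongs to $\Phi(\beta)$.
3. For $0<\beta<1$, take $-(-t)^\beta/\beta$ for $t\le-1$ and continue it by its second-order Taylor polynomial at $-1$. This function belongs to $\Phi(\beta)$.

**Definition 2.3.** Program (1.1) is *regular* if

- (a) $f,g_1,\dots,g_m$ are closed proper convex functions on $\mathbb R^n$, with $C_f\subset C_{g_i}$ and $\operatorname{ri}C_f\subset\operatorname{ri}C_{g_i}$ for all $i$;
- (b) $g(\tilde x)<0$ for some $\tilde x\in C_f$;
- (c) $C_*$ is nonempty and bounded.

For $\pi\ge0$, let $L(x,\pi)=f(x)+\langle\pi,g(x)\rangle$ and $d(\pi)=\inf_{x\in C_f}L(x,\pi)$. A regular program has a multiplier $\pi^*\ge0$ with $d(\pi^*)=f_*$ [Roc70, Thm 28.2].

The function $\Psi=\max\{f-f_*,g_1,\dots,g_m\}$ is closed, convex and nonnegative, and it vanishes exactly on $C_*$. For $\delta>0$ it has a positive lower bound on the compact set where $\operatorname{dist}(\cdot,C_*)=\delta$. Convexity therefore gives a constant $K_\delta$ with

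$$\operatorname{dist}(x,C_*)\le\delta+K_\delta\Psi(x)\quad\forall x.\tag{2.1}$$

The inexact method of [Kiw95, §7] replaces (1.2) by the requirement that $x^k\in C_f$, that (1.3) be defined, and that

$$L(x^k,\pi^k)\le d(\pi^k)+\epsilon_k.\tag{2.2}$$

For regular programs and $\phi\in\Phi_s$, exact minimizers in (1.2) exist and satisfy (2.2) with $\epsilon_k=0$ [Kiw95, Lems. 7.3 and 10.4].

It is convenient to reverse signs. Put $r^k=-\gamma^k$, $p^k=-g(x^k)$ and

$$A(r)=-\phi(-r),\qquad a(r)=A'(r)=\phi'(-r),\qquad H(r)=-a'(r).$$

Then $A$ is concave and $a$ is decreasing. Let $T_i^k$ be the segment joining $r_i^{k-1}$ and $r_i^k$, and let $H_i^k$ be the mean value of $H$ on it. Then (1.3) gives

$$r^k=r^{k-1}+c_kp^k,\qquad\pi_i^k=a(r_i^k),\qquad\pi_i^{k-1}-\pi_i^k=c_kH_i^kp_i^k.\tag{2.3}$$

Finally, set

$$\Delta_k=f_*-d(\pi^k)\ge0,\qquad V_k=\sum_iH_i^k(p_i^k)^2,\qquad v_k=V_k^{1/2},\qquad e_k=\sum_{j\ge k}\epsilon_j.$$

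**Lemma 2.4.** *Let (1.1) be regular, $\phi\in\Phi(\beta)$, $0<c_{\min}\le c_k\le c_{\max}$ and $e_1<\infty$. Then for $k\ge1$*

$$0\le f(x^k)-f_*+\Delta_k-\langle\pi^k,p^k\rangle\le\epsilon_k,\tag{2.4}$$

$$c_{k+1}V_{k+1}\le\Delta_k-\Delta_{k+1}+\epsilon_{k+1},\tag{2.5}$$

$$V_{k+1}\le\sum_iH_i^{k+1}(p_i^k)^2+2(\epsilon_k+\epsilon_{k+1})/c_{\min},\tag{2.6}$$

$$\int_{T_i^k}H^{1/2}\le c_{\max}v_k.\tag{2.7}$$

*Moreover, $\sum_{j>k}c_jV_j\le\Delta_k+e_k$, $\{\pi^k\}$ is bounded, and all $r_i^k$ lie in a half-line $[\underline r,\infty)$ with $\underline r>-t_\phi$.*

**Proof.** Relation (2.4) restates (2.2). For $\pi\ge0$, (2.2) also gives

$$d(\pi)\le L(x^k,\pi)\le d(\pi^k)-\langle p^k,\pi-\pi^k\rangle+\epsilon_k.$$

At index $k+1$ with $\pi=\pi^k$, this is (2.5). Adding the inequality at index $k$ with $\pi=\pi^{k+1}$, we get

$$\langle p^{k+1}-p^k,\pi^k-\pi^{k+1}\rangle\le\epsilon_k+\epsilon_{k+1}.$$

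Now (2.3) and $2p_i^kp_i^{k+1}\le(p_i^k)^2+(p_i^{k+1})^2$ yield (2.6). By the Cauchy–Schwarz inequality, the integral in (2.7) is at most $c_k|p_i^k|(H_i^k)^{1/2}\le c_{\max}v_k$.

Summing (2.5) gives the bound on $\sum_{j>k}c_jV_j$. It also gives

$$d(\pi^1)-e_1\le d(\pi^k)\le f(\tilde x)+\langle\pi^k,g(\tilde x)\rangle.$$

Hence $\{\pi^k\}$ is bounded, and $\underline r$ exists because $a(r)\to\infty$ as $r\downarrow-t_\phi$. □

Our examples are specified through their dual functions.

**Lemma 2.5.** *Let $\phi\in\Phi_s$, let $q$ be closed proper convex on $\mathbb R^m$, and put $f=q^*$, $g(x)=-x$, $c_k\equiv1$. If*

$$x^k:=r^k-r^{k-1}\in\partial q(\pi^k),\qquad\pi_i^k=a(r_i^k),\qquad k\ge1,\tag{2.8}$$

*then $\{x^k\}$ is the unique sequence generated by (1.2)–(1.3) from $\gamma^0=-r^0$. If $C_q$ is bounded, then $f$ is finite and Lipschitz.*

**Proof.** By [Roc70, Thm 23.5], (2.8) means $\pi^k\in\partial f(x^k)$. Hence $x^k$ minimizes the strictly convex function $f(x)+\sum_i\phi(-r_i^{k-1}-x_i)$. The last assertion follows from the definition of $q^*$. □

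The same iterates arise for $c_k\equiv c$ if $f$ and $g$ are divided by $c$.

## 3 Mean-square convergence

The following assumption is in force in this section and the next.

**Assumption 3.1.**

- (i) Program (1.1) is regular.
- (ii) $\phi\in\Phi(\beta)$ with $0<\beta<1$.
- (iii) $0<c_{\min}\le c_k\le c_{\max}$ for all $k$.
- (iv) $e_k=o(k^{2\beta-2})$. For example, $\epsilon_k=O(k^{-3})$ suffices.

The set

$$P=\{p\ge0:p\le-g(x)\text{ for some }x\in C_*\}$$

is nonempty, convex and compact. The strictly concave function $S(p)=\sum_ip_i^\beta$ has a unique maximizer $\bar p$ on $P$. By monotonicity, $\bar p=-g(\bar x)$ for some $\bar x\in C_*$. Put $\bar S=S(\bar p)$ and $I=\{i:\bar p_i>0\}$.

We shall find the leading term of the dual gap $\Delta_k$. It turns out to equal the leading term of $\sum_{j>k}c_jV_j$ for motion at the constant velocity $\bar p$. By (2.5), this leaves no room for persistent oscillation of $p^j$.

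**Lemma 3.2.** *The sequence $y^k=r^k/s_k$ is bounded, its limit points lie in $P$, and*

$$\sum_{j=1}^kc_j\Delta_j\le s_k^\beta S(y_+^k)/\beta+K.\tag{3.1}$$

**Proof.** Concavity of $A$ gives $c_j\langle\pi^j,p^j\rangle\le\sum_i[A(r_i^j)-A(r_i^{j-1})]$. Also, $A(r)-r_+^\beta/\beta$ is bounded on $[\underline r,\infty)$. Summing (2.4) and using convexity of $f$ and $g$, we obtain

$$s_k[f(\check x^k)-f_*]+\sum_{j=1}^kc_j\Delta_j\le s_k^\beta S(y_+^k)/\beta+K,\qquad g(\check x^k)\le r^0/s_k-y^k.\tag{3.2}$$

The second inequality gives $g_i(\check x^k)\le K/k$. Since each $g_i$ has an affine minorant, it also gives $y_i^k\le K(1+|\check x^k|)$. The first inequality then yields

$$\Psi(\check x^k)\le Kk^{\beta-1}(1+|\check x^k|).$$

By (2.1), $\{\check x^k\}$ is bounded and its limit points lie in $C_*$. Thus $\{y^k\}$ is bounded. If $(x,y)$ is a limit point of $\{(\check x^k,y^k)\}$, then $y\ge0$, and $g(x)\le-y$ by closedness. So $y\in P$.

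Finally, $f(\check x^k)-f_*\ge-\langle\pi^*,g(\check x^k)\rangle\ge-K/k$, so (3.2) implies (3.1). □

**Lemma 3.3.** *We have $y^k\to\bar p$ and $s_k^{1-\beta}\Delta_k\to\bar S$.*

**Proof.** Since $d(\pi^k)\le L(\bar x,\pi^k)$, we have $\Delta_k\ge\langle\pi^k,\bar p\rangle$. Consider a subsequence along which $y^k\to y\in P$, and fix $z>y$. Along it, eventually $\pi_i^k\ge(s_kz_i)^{\beta-1}$ for all $i$. The gradient inequality for $S$ at $z$ then gives

$$\beta s_k^{1-\beta}\Delta_k\ge\beta\sum_iz_i^{\beta-1}\bar p_i\ge\bar S-(1-\beta)S(z).$$

Let $z\to y$ and use $S(y)\le\bar S$. Since the subsequence was arbitrary, $\liminf_ks_k^{1-\beta}\Delta_k\ge\bar S$.

Now $\sum_{j\le k}c_js_j^{\beta-1}\sim s_k^\beta/\beta$, so Lemma 3.2 implies

$$\bar S-o(1)\le\beta s_k^{-\beta}\sum_{j=1}^kc_j\Delta_j\le S(y_+^k)+o(1)\le\bar S+o(1).\tag{3.3}$$

Thus every limit point of $\{y^k\}$ maximizes $S$ on $P$, and $y^k\to\bar p$.

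Fix $\lambda\in(0,1)$ and choose $l=l(k)$ with $s_l/s_k\to\lambda$. By (2.5), $\Delta_j\ge\Delta_k-e_l$ for $l<j\le k$. Hence (3.3) gives

$$(s_k-s_l)(\Delta_k-e_l)\le[\bar S(1-\lambda^\beta)+o(1)]s_k^\beta/\beta.$$

As $e_l=o(k^{\beta-1})$, it follows that

$$\limsup_ks_k^{1-\beta}\Delta_k\le\bar S\,\frac{1-\lambda^\beta}{\beta(1-\lambda)}.$$

Let $\lambda\uparrow1$. □

**Lemma 3.4.** *Let $W_k=\sum_iH_i^k(p_i^k-\bar p_i)^2$. Then*

$$\sum_{j>k}V_j=O(k^{\beta-1}),\qquad\sum_{j>k}W_j=o(k^{\beta-1}),\qquad H_i^k\ge k^{\beta-2}/K.\tag{3.4}$$

**Proof.** The first estimate follows from Lemmas 2.4 and 3.3, and the third from $T_i^k\subset[\underline r,Kk]$. For $i\in I$, Lemma 3.3 gives

$$\pi_i^k\sim(s_k\bar p_i)^{\beta-1}\to0,\qquad H_i^k\sim(1-\beta)(s_k\bar p_i)^{\beta-2}.$$

Expand the squares in $W_j$. The cross terms telescope by (2.3), so

$$\sum_{j>k}c_jW_j\le\Delta_k+e_k-2\langle\bar p,\pi^k\rangle+\sum_{j>k}c_j\sum_{i\in I}H_i^j\bar p_i^2=[\bar S-2\bar S+\bar S+o(1)]s_k^{\beta-1}.\quad\square$$

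**Theorem 3.5.** *Under Assumption 3.1, the sequences*

$$g(x^k)-g(\bar x),\qquad\langle\pi^k,g(x^k)\rangle,\qquad f(x^k)-f_*,\qquad\operatorname{dist}(x^k,C_*)$$

*tend to zero in mean square.*

**Proof.** By (3.4), $\sum_{k<j\le2k}|p^j-\bar p|^2=o(k)$. Summation over dyadic blocks proves the first assertion. The second follows from $|\langle\pi^k,p^k\rangle|\le K|p^k-\bar p|+\Delta_k$, and the third from (2.4). Hence $\Psi(x^k)\to0$ in mean square. The last assertion follows from (2.1), in which $\delta$ is arbitrary. □

**Remark 3.6.** Good iterates can be recognized. The computable residual

$$\operatorname{res}_k=\max_ig_i(x^k)_++|\langle\pi^k,g(x^k)\rangle|$$

tends to zero in mean square, and $\Psi(x^k)\le\operatorname{res}_k+\epsilon_k$. So a stopping test on $\operatorname{res}_k$ with any positive tolerance is eventually met. Also, the iterate of least residual among $l/2<k\le l$ approaches $C_*$ as $l\to\infty$.

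**Remark 3.7.** The limit $y^k\to\bar p$ is a statement about averages. It parallels known results on the convergence of penalty paths and averaged proximal multipliers to a center of the optimal set [ACH97, IuM00]. The passage to unaveraged iterates rests on the exact constant in Lemma 3.3 and the cancellation in Lemma 3.4. For value estimates with the logarithmic kernel, which corresponds to $\beta=0$, see [DMT26].

## 4 Bounds on individual iterates

In the exact quadratic proximal method, the norms of the subgradients $p^k$ do not increase [Gül91]. Here $V_k$ can increase, because the weights $H_i^k$ change. We control this change by an inequality of self-concordance type [NeN94].

**Lemma 4.1.** *We have $v_k=o(k^{\beta-1})$.*

**Proof.** By Definition 2.1, almost everywhere on $[\underline r,\infty)$,

$$|(\ln H)'(r)|\le M(r)H(r)^{1/2},\qquad M(r)=K(1+r_+)^{-\beta/2}.\tag{4.1}$$

Let $M_i^k$ be the maximum of $M$ on $T_i^k\cup T_i^{k+1}$. These numbers are bounded, and $M_i^k\to0$ for $i\in I$.

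The means $H_i^k$ and $H_i^{k+1}$ are values of $H$ on two segments with a common endpoint. Hence (2.7) and (4.1) give

$$|\ln(H_i^{k+1}/H_i^k)|\le c_{\max}M_i^k(v_k+v_{k+1}).$$

The right side is bounded, so (2.6) implies

$$V_{k+1}\le V_k+K(v_k+v_{k+1})U_k+K(\epsilon_k+\epsilon_{k+1}),\qquad U_k=\sum_iM_i^kH_i^k(p_i^k)^2.\tag{4.2}$$

Separating the indices outside $I$ from those in $I$, we get $U_k\le KW_k+o(1)V_k$. Thus $\sum_{j>k}U_j=o(k^{\beta-1})$ by (3.4).

Given $l$, use (3.4) to pick $j\in(l,2l]$ with $V_j\le Kl^{\beta-2}$, and let $\hat v=\sup_{k\ge j}v_k<\infty$. Summing (4.2) from $j$ gives

$$\hat v^2\le Kl^{\beta-2}+\hat v\,o(l^{\beta-1})+o(l^{2\beta-2}).$$

Since $\beta>0$, we conclude that $\sup_{k\ge2l}v_k\le\hat v=o(l^{\beta-1})$. □

**Theorem 4.2.** *Under Assumption 3.1,*

$$|f(x^k)-f_*|+\sum_i\pi_i^k|g_i(x^k)|=o(k^{3\beta/2-1}),\qquad|g(x^k)|=o(k^{\beta/2}).\tag{4.3}$$

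*In particular, if $\beta\le2/3$ then $f(x^k)\to f_*$ and $\langle\pi^k,g(x^k)\rangle\to0$.*

**Proof.** We have $|p_i^k|\le v_k(H_i^k)^{-1/2}$, so the second estimate follows from (3.4) and Lemma 4.1.

By (2.7) and (4.1), $H(r_i^k)\le KH_i^k$. Moreover, $a(r)\le K(1+r_+)^{\beta/2}H(r)^{1/2}$ on $[\underline r,\infty)$. Since $r_i^k\le Kk$,

$$\pi_i^k|p_i^k|\le Kk^{\beta/2}v_k=o(k^{3\beta/2-1}).$$

Now use (2.4) and $\Delta_k+\epsilon_k=O(k^{\beta-1})$. □

## 5 Sharpness of the bounds

The exponents in (4.3) cannot be lowered, and the factors $o(1)$ may decay arbitrarily slowly.

**Theorem 5.1.** *Let $\phi\in\Phi(\beta)$ with $0<\beta<1$, and let $0<\omega_k\to0$. There are a Lipschitz convex function $f$ on $\mathbb R^3$ and a start $\gamma^0$ with the following properties. The program $\min\{f(x):-x\le0\}$ has the unique solution $0$, and the exact method with $c_k\equiv1$ satisfies*

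$$f(x^k)-f_*\ge\omega_kk^{3\beta/2-1}\quad\text{and}\quad g_2(x^k)\ge\omega_kk^{\beta/2}\tag{5.1}$$

*for infinitely many $k$. In addition, $\{\pi^k\}$ does not converge.*

We prescribe the trajectory and then fit a convex function to it. Interpolation is a familiar source of counterexamples; see [BoP22].

The trajectory consists of cycles. In a cycle of length about $3N$, the coordinate $r_3$ moves out and back at a speed of order $N^{\beta-1}$. On its return $H(r_3)$ is of order one, so $V_k$ is of order $N^{2\beta-2}$. The multiplier then meets a face of the dual domain. This passes part of $V_k$ to the other two coordinates, whose weights are of order $N^{\beta-2}$, and gives them speeds of order $N^{\beta/2}$.

Start from $r^0=(\rho,\rho,\rho)$. Cycle $\nu=1,2,\dots$ begins at a point $(R_1,R_2,\rho)$. It has positive parameters $\eta,u,\Lambda$ and an integer parameter $N$. Define

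$$\kappa=(1.1R_2/R_1)^{1-\beta},\qquad z(\pi)=\pi_1-\kappa\pi_2,\qquad w=(\Lambda,-\kappa\Lambda,u).$$

The increments of $r^k$ during the cycle are as follows.

| Phase | Number of steps | $x^k=r^k-r^{k-1}$ |
|---|---|---|
| I | $2N+1$ | $p^{\rm I}=(2\eta R_1,\ 2\eta R_2,\ u)$ |
| II | $N$ | $p^{\rm II}=(\eta R_1,\ 2\eta R_2,\ -2u)$ |
| III | $1$ | $p^{\rm II}+w$ |

Thus $r_1$ always increases, while $r_3\ge\rho$ with equality at the end of each cycle. With $\lambda=1+2\eta(2N+1)$, the position after $j$ steps of phase II is

$$\big((\lambda+\eta j)R_1,\ (\lambda+2\eta j)R_2,\ \rho+(2N+1-2j)u\big).\tag{5.2}$$

Let $\pi^{\rm I},\pi^{\rm II},\pi^{\rm III}$ be the multipliers at the ends of the three phases. A superscript $+$ refers to the next cycle. The following lemma is proved in the Appendix.

**Lemma 5.2.** *The parameters can be chosen so that every cycle $\nu$ has these properties.*

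- (i) $3u\le\eta R_1(\pi_1^{\rm I}-\pi_1^{\rm II})$.
- (ii) $\langle w,\pi^{\rm III}-\pi^{\rm II}\rangle\ge0$ *and* $\pi_2^{\rm III}\le\pi_2^{\rm I}$.
- (iii) *At the last index $k$ of the cycle,* $\Lambda z(\pi^{\rm III})\ge\omega_kk^{3\beta/2-1}$ *and* $\kappa\Lambda-2\eta R_2\ge\omega_kk^{\beta/2}$.
- (iv) $|\pi^{\rm I}|\le1/\nu$ *and* $\langle p^{\rm I},\pi^{\rm I}\rangle\le\min\{\pi_1^{\rm I},\pi_2^{\rm I}\}/\nu$.
- (v) *All iterates up to the end of phase I, including those of earlier cycles, satisfy* $\pi_3^k\ge\pi_3^{\rm I}$ *and* $z(\pi^k)\le0$.
- (vi) $p_i^{\rm I+}\le p_i^{\rm II}/2$ *for* $i=1,2$, $u^+\le u/2$ *and* $\pi_1^{\rm I+}\le z(\pi^{\rm III})$.
- (vii) *All iterates after the cycle satisfy* $3u(\pi_3^{\rm III}-\pi_3^k)\le\frac12\eta R_1(\pi_1^{\rm III}-\pi_1^k)$.

By (ii), $r_2$ never falls below its value at the start of the current cycle. So all $r_i^k\ge\rho$, and $\pi_i^k=(r_i^k)^{\beta-1}\in(0,1]$.

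Put $n^{\rm I}=p^{\rm I}-p^{\rm II}$ and $n^{\rm III}=p^{\rm II}-p^{\rm I+}$.

**Lemma 5.3.** *For each cycle, the following hold along the entire trajectory.*

- (a) $\langle n^{\rm I},\pi^k-\pi^{\rm I}\rangle$ *is nonnegative up to the end of phase I and nonpositive afterwards.*
- (b) $\langle w,\pi^k-\pi^{\rm III}\rangle\le0$ *for all $k$.*
- (c) $\langle n^{\rm III},\pi^k-\pi^{\rm III}\rangle$ *is nonnegative up to the end of the cycle and nonpositive afterwards.*

**Proof.** (a) We have $n^{\rm I}=(\eta R_1,0,3u)$. The first assertion follows from (v), because $\pi_1^k$ decreases. From the end of phase II onwards, the expression is at most $3u-\eta R_1(\pi_1^{\rm I}-\pi_1^{\rm II})\le0$. During phase II it is a convex function of $j$ by (5.2). It vanishes at $j=0$ and is nonpositive at $j=N$, so it is nonpositive in between.

(b) We have $\langle w,\pi\rangle=\Lambda z(\pi)+u\pi_3$, and $\pi_3^k\le a(\rho)=\pi_3^{\rm III}$ for all $k$. Up to the end of phase I, $z(\pi^k)\le0<z(\pi^{\rm III})$ by (v) and (iii).

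During phase II,

$$z(\pi^k)=R_1^{\beta-1}\big[(\lambda+\eta j)^{\beta-1}-1.1^{1-\beta}(\lambda+2\eta j)^{\beta-1}\big].$$

Its derivative in $j$ is positive, because $\lambda\ge4\eta j$ implies

$$\Big(\frac{\lambda+2\eta j}{\lambda+\eta j}\Big)^{2-\beta}\le(6/5)^2<2.$$

Since $\pi_3^k$ also increases in this phase, (ii) gives $\langle w,\pi^k\rangle\le\langle w,\pi^{\rm II}\rangle\le\langle w,\pi^{\rm III}\rangle$.

In phase I of the next cycle, $(\pi_1^k,\pi_2^k)$ is $(\pi_1^{\rm III},\pi_2^{\rm III})$ times a factor in $(0,1)$, so $z(\pi^k)\le z(\pi^{\rm III})$. At all later times, $z(\pi^k)\le\pi_1^k\le z(\pi^{\rm III})$ by (vi).

(c) By (vi),

$$n_1^{\rm III}\ge\tfrac12\eta R_1,\qquad0\le n_2^{\rm III}\le2\eta R_2,\qquad-3u\le n_3^{\rm III}\le-2u.$$

Let $\theta=n_2^{\rm III}/(\kappa\Lambda)$, which lies in $[0,1]$ by (iii). The components of $n^{\rm III}+\theta w$ are positive, zero and negative, in that order. Up to the end of the cycle we have $\pi_1^k\ge\pi_1^{\rm III}$ and $\pi_3^k\le\pi_3^{\rm III}$, so

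$$\langle n^{\rm III}+\theta w,\pi^k-\pi^{\rm III}\rangle\ge0.$$

Together with (b), this proves the first assertion. After the cycle, $\pi_2^k\le\pi_2^{\rm III}$, and the second assertion follows from (vii). □

**Proof of Theorem 5.1.** Mark the data of cycle $\nu$ by an argument $\nu$, and define

$$Q=\{\pi\in[0,1]^3:\langle w(\nu),\pi-\pi^{\rm III}(\nu)\rangle\le0\ \ \forall\nu\},$$

$$q(\pi)=\delta_Q(\pi)+\sum_\nu\Big[\langle n^{\rm I}(\nu),\pi-\pi^{\rm I}(\nu)\rangle_++\langle n^{\rm III}(\nu),\pi-\pi^{\rm III}(\nu)\rangle_+\Big].$$

By (vi), $p^{\rm I}(\nu)$ and $p^{\rm II}(\nu)$ tend to zero geometrically, so the series defines a Lipschitz convex function. By Lemma 5.3(b), the compact convex set $Q$ contains every $\pi^k$. Let $f=q^*$.

We verify (2.8). Each term of the series is attached to an iteration index, namely the end of a phase I or III. By Lemma 5.3(a,c), a term attached to an index at least $k$ has its vector $n$ as a subgradient at $\pi^k$. Every other term has the subgradient $0$ there. These subgradients telescope to $p^{\rm I}$ if $k$ is in phase I, and to $p^{\rm II}$ if $k$ is in phase II or III. In phase III we may add $w$, which is normal to $Q$ at $\pi^{\rm III}$. Thus (2.8) holds, and Lemma 2.5 applies.

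By (ii) and (iv), $\pi^{\rm I}(\nu)\to0$ and $\pi^{\rm III}(\nu)\to(0,0,a(\rho))$, so $\{\pi^k\}$ does not converge. Each term of the series vanishes at $\pi^k$ for all large $k$. Hence $q$ vanishes at both limit points. As $q\ge0$, it follows that $f\ge0=f(0)$.

If $x\ge0$ and $f(x)=0$, then $\langle x,\pi\rangle\le q(\pi)$ for all $\pi$. Taking $\pi=(0,0,a(\rho))$ gives $x_3=0$. Since $q(0)=0$, the subgradient inequality gives $q(\pi^{\rm I})\le\langle p^{\rm I},\pi^{\rm I}\rangle$. Then (iv) yields $x_1+x_2\le1/\nu$ for all $\nu$. So $0$ is the only solution.

Similarly, $q(\pi^{\rm III})\le\langle p^{\rm II},\pi^{\rm III}\rangle$. At the last index $k$ of a cycle we therefore have

$$f(x^k)=\langle p^{\rm II}+w,\pi^{\rm III}\rangle-q(\pi^{\rm III})\ge\Lambda z(\pi^{\rm III}),\qquad g_2(x^k)=\kappa\Lambda-2\eta R_2.$$

Now (iii) gives (5.1). □

**Remark 5.4.** For $\beta>2/3$ and $\omega_k=1/\ln(k+1)$, both $f(x^k)$ and $-\langle\pi^k,g(x^k)\rangle$ are unbounded above, by (5.1) and (2.4). Thus the complementarity result [Kiw95, Lem. 9.13] becomes false if forcing is simply omitted, even under Slater's condition.

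The example also bears on the convergence of $\{\pi^k\}$ in [Kiw95, Thm 8.3], which assumes a dual solution in the domain of the kernel. That assumption cannot be replaced by the existence of a nonempty bounded set of dual solutions.

## 6 Persistent infeasibility for barrier penalties

We now show that Theorem 3.5 does not extend to $\beta\le0$. Let $b(r)=ra(r)$, so that $b(r)=r^\beta$ for large $r$ when $\phi\in\Phi(\beta)$.

**Theorem 6.1.** *Let $\phi\in\Phi_s$, and suppose $b$ is defined and nonincreasing on $[\rho,\infty)$ for some $\rho\ge1$. There are a regular program $\min\{f(x):-x\le0\}$, with $f$ Lipschitz and convex on $\mathbb R^m$, and a start $\gamma^0$ such that the exact method with $c_k\equiv1$ satisfies*

$$\max_ig_i(x^k)=1\quad\text{for every }k\ge1.$$

*The dimension $m$ is bounded by an absolute constant. If $\phi\in\Phi(\beta)$ with $\beta<0$, one may take $m=4$.*

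Let $B=2^{25}$. Choose positive integers $N,J$ such that $8^J\ge\rho$ and

$$Nb(8^j)>(B+1)b(16^j)\quad\forall j\ge J.\tag{6.1}$$

The choice $N=B+2$ always works. If $\phi\in\Phi(\beta)$ with $\beta<0$, then $N=1$ works for large $J$.

Let $m=N+3$ and write $\pi=(y,\xi)\in\mathbb R^3\times\mathbb R^N$. Let $z^j\in\mathbb R^3$ have the entry $B$ in the position congruent to $j$ modulo 3, and $-1$ in the other two positions. For $j\ge J$, define

$$\chi_j(\xi)=\sum_{l>j}2^{-l}\Big[\sum_i\xi_i-Na(8^l)\Big],\qquad\ell_j(\pi)=\langle z^j,y\rangle+\chi_j(\xi),$$

and let $q=\sup_{j\ge J}\ell_j$. The gradients $\nabla\ell_j=(z^j,2^{-j}\mathbf 1)$ are bounded, and $q$ is finite and convex.

**Lemma 6.2.** *Let $j\ge J$, $2\cdot8^j\le t\le16\cdot8^j$, $\xi=a(t)\mathbf 1$ and $0\le y_i\le a(16^{j+2})$ for $i=1{:}3$. Then $\partial q(\pi)$ lies in the segment $[\nabla\ell_j,\nabla\ell_{j+1}]$. If also $t\le4\cdot8^j$, then $\partial q(\pi)=\{\nabla\ell_j\}$.*

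**Proof.** We have $\chi_{l-1}-\chi_l=2^{-l}N[a(t)-a(8^l)]$, and $a(r)\ge2a(2r)$ for $r\ge\rho$. Put $G=2^{-j-2}Na(8^{j+2})$. Keeping only the difference with $l=j$ in the first case below, and with $l=j+2$ in the second, we find

$$\chi_j-\chi_i\ge G\quad(i<j),\qquad\chi_{j+1}-\chi_i\ge G\quad(i>j+1).$$

If $t\le4\cdot8^j$, then also $\chi_j-\chi_{j+1}\ge G$. On the other hand, (6.1) gives, for all $i,i'$,

$$|\langle z^i-z^{i'},y\rangle|\le(B+1)a(16^{j+2})<G.$$

Since the gradients are bounded, $q$ coincides near $\pi$ with $\max\{\ell_j,\ell_{j+1}\}$, and with $\ell_j$ if $t\le4\cdot8^j$. □

**Proof of Theorem 6.1.** First take $f=q^*$. Its domain contains the vectors $\nabla\ell_j$ and lies in their closed convex hull, which is compact. The mean of three consecutive gradients is positive, so the program is regular. Hence the exact iterates exist and satisfy (2.8). The first three entries of each $x^k$ are at least $-1$, and the others are equal to a common number in $[0,1]$.

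Start with $r_i^0=16^{J+6}$ for $i\le3$ and $r_i^0=2\cdot8^J$ for $i>3$. The last $N$ entries of $r^k$ then have a common nondecreasing value $t_k$. Define the *level* $j(k)$ as the least $j\ge J$ with $t_k\le16\cdot8^j$. We claim that

$$r_i^k\ge16^{j(k)+2},\quad i=1{:}3.\tag{6.2}$$

This holds for $k=0$. Suppose it holds up to $k$, and let $j=j(k)$. By Lemma 6.2, each step so far that ends at level $l$ increases $t$ by an amount in $[2^{-l-1},2^{-l}]$. So there are at most $29\cdot16^l$ such steps, and $k\le31\cdot16^j$. Fix $i\le3$.

If $j\le J+2$, then $r_i^k\ge16^{J+6}-31\cdot16^j\ge16^{j+3}+1$.

If $j\ge J+3$, choose $l\in\{j-3,j-2,j-1\}$ with $z_i^l=B$. The sequence $\{t_k\}$ has already crossed $(2\cdot8^l,4\cdot8^l]$ by steps of length at most $2^{-l}$. At least $16^l$ of its terms lie in this interval. By Lemma 6.2, each of the corresponding steps adds $B$ to $r_i$. Therefore

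$$r_i^k\ge B\,16^{j-3}-31\cdot16^j\ge16^{j+3}+1.$$

In both cases $r_i^{k+1}\ge16^{j+3}$, while $j(k+1)\le j+1$. This proves (6.2).

By Lemma 6.2, the first three entries of $x^k$ form a convex combination of $z^{j(k)}$ and $z^{j(k)+1}$. These vectors have the entry $-1$ in a common position, so $\max_ig_i(x^k)=1$.

Finally, add to $q$ the indicator of $[0,a(\rho)]^m$, a box containing all $\pi^k$. Then (2.8) remains true. By Lemma 2.5, the iterates are unchanged and the new $f=q^*$ is Lipschitz. The program is still regular, since $f(x)\ge a(\rho)\sum_ix_i-K$. □

**Remark 6.3.** The hypothesis on $b$ holds for the shifted logarithmic and Carroll barriers and the exponential penalty [Kiw95, Exs. 7.10–7.12], and for their quadratic extrapolations. For these penalties, the averages in the convergence theorems of [Kiw95, §9] cannot be replaced by any subsequence of $\{x^k\}$. The stopping test of Remark 3.6 may never be met.

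## 7 The two thresholds

**Corollary 7.1.** *Let $\phi\in\Phi(\beta)$ with $\beta<1$, and consider the exact method with $c_k\equiv c>0$.*

- (a) *$f(x^k)\to f_*$ for all regular programs and all starts if and only if $\beta\le2/3$.*
- (b) *$\operatorname{dist}(x^k,C_*)\to0$ in mean square for all regular programs and all starts if and only if $\beta>0$.*
- (c) *There are a regular program and a start for which $\limsup_k\max_ig_i(x^k)>0$.*

**Proof.** Theorems 3.5, 4.2, 5.1 and 6.1, with the scaling noted after Lemma 2.5, give everything except (a) for $\beta\le0$. For that case we give a short version of Kiwiel's forcing argument.

Here $a\le KH^{1/2}$ on $[\underline r,\infty)$. By Lemma 2.4, $|A(r_i^k)-A(r_i^{k-1})|\le Kv_k\to0$. By the mean value theorem and (2.3), this increment of $A$ differs from $c\pi_i^kp_i^k$ by at most $c^2V_k$. Hence $\langle\pi^k,p^k\rangle\to0$. For the exact method, $d(\pi^k)\to\sup d=f_*$ [Kiw95, Thm 8.3], so (2.4) gives $f(x^k)\to f_*$. □

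**Remark 7.2.** The guarantees in (a) and (b) hold together exactly when $0<\beta\le2/3$. An instance is the quadratically extrapolated square-root penalty, $\beta=1/2$.

Our examples use nonsmooth objectives and specially chosen starts, and for $\beta=0$ the dimension is large. We make no claim about the thresholds for smoother data, for unbounded $c_k$, or in the absence of Slater's condition.

## A Appendix

**Proof of Lemma 5.2.** We construct the cycles in order and maintain two further properties:

- (A1) $12u\le\eta R_1\pi_1^{\rm III}$.
- (A2) Every ratio $r_2^k/r_1^k$ up to the end of the cycle is at most $1.1$ times the ratio at its end.

Suppose the cycles before $\nu$ have been constructed. Then $R_1,R_2,\kappa$ are known. We must secure (i)–(v), (A1) and (A2) for cycle $\nu$. If $\nu>1$, we must also secure (vi)–(vii) for cycle $\nu-1$, whose data carry a superscript $-$.

Choose $\eta>0$ so small that

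$$3\eta(R_1^\beta+R_2^\beta)\le\min\{R_1^{\beta-1},R_2^{\beta-1}\}/\nu\tag{A.1}$$

and, if $\nu>1$, $2\eta R_i\le p_i^{\rm II-}/2$ for $i=1,2$. Put

$$u=\mu N^{\beta-1},\qquad\Lambda=\sigma N^{\beta/2}.$$

For fixed $\mu,\sigma>0$, let $N\to\infty$. Then $u\to0$, $Nu\to\infty$, $\Lambda\to\infty$ and $\Lambda/N\to0$. By (5.2), $(r_1,r_2)/(\eta N)$ tends to $(4R_1,4R_2)$ at the end of phase I, and to $(5R_1,6R_2)$ at the ends of phases II and III. Hence $\pi^{\rm I}\to0$ and

$$\pi_1^{\rm I}\sim(4\eta R_1N)^{\beta-1},\qquad\pi_1^{\rm II}\sim\pi_1^{\rm III}\sim(5\eta R_1N)^{\beta-1},\tag{A.2}$$

$$z(\pi^{\rm III})\sim\big[1-(11/12)^{1-\beta}\big](5\eta R_1N)^{\beta-1}.\tag{A.3}$$

The mean value theorem gives $z(\pi^{\rm III})-z(\pi^{\rm II})\sim-K_0\Lambda N^{\beta-2}$, where

$$K_0=(1-\beta)\big[(5\eta R_1)^{\beta-2}+\kappa^2(6\eta R_2)^{\beta-2}\big].$$

Also, $\pi_3^{\rm III}-\pi_3^{\rm II}=a(\rho)-a(\rho+u)\sim H(\rho)u$. Thus

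$$\langle w,\pi^{\rm III}-\pi^{\rm II}\rangle=\big[H(\rho)\mu^2-K_0\sigma^2+o(1)\big]N^{2\beta-2}.\tag{A.4}$$

By (A.2), we can fix $\mu$ so small that (i) and (A1) hold for large $N$. Then fix $\sigma$ with $K_0\sigma^2<H(\rho)\mu^2$. The remaining requirements hold for all large $N$, as follows.

*Property (ii)* follows from (A.4) and the limits of $r_2/(\eta N)$.

*Property (iii)* follows from (A.3), since the last index satisfies $k\sim3N$ and $\omega_k\to0$.

*Property (iv).* We have $\pi^{\rm I}\to0$ and $\pi_i^{\rm I}=(\lambda R_i)^{\beta-1}$ for $i=1,2$. By (i), $u\le\eta R_1\pi_1^{\rm I}$. Hence $\langle p^{\rm I},\pi^{\rm I}\rangle\le3\eta\lambda^{\beta-1}(R_1^\beta+R_2^\beta)$, and (A.1) applies.

*Property (v).* Its first part holds because $\pi_3^k$ decreases in phase I and $\pi_3^{\rm I}\to0$. The inequality $z(\pi^k)\le0$ means $r_2^k/r_1^k\le1.1R_2/R_1$. In phase I the ratio equals $R_2/R_1$, and for earlier iterates we use (A2) of the preceding cycle.

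*Property (A2).* All ratios up to the end of phase II are at most $1.2R_2/R_1$, and the final ratio tends to this number.

*Property (vi) of cycle $\nu-1$* follows from the choice of $\eta$, together with $u\to0$ and $\pi_1^{\rm I}\to0$.

*Property (vii) of cycle $\nu-1$.* Let $j_0$ be the first step of the present phase I at which $\pi_1^k\le\pi_1^{\rm III-}/2$. For large $N$ it exists and does not depend on $N$. During steps $1,\dots,j_0$, the right side of (vii) is positive and independent of $N$, while the left side tends to zero with $u$. From step $j_0$ onwards, including all later cycles, the right side is at least $\eta^-R_1^-\pi_1^{\rm III-}/4\ge3u^-$ by (A1). The left side never exceeds $3u^-$.

A sufficiently large $N$ therefore completes the induction. □
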